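# Dichotomies for Boolean Function Quantifiers over Finite Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantifiers over Boolean functions lift QBF from the polynomial hierarchy and PSPACE to the exponential hierarchy and AEXP(poly). We determine which constraints cause this jump. Functions take values in a fixed finite structure $\Gamma$, and formulas are built with connectives and function quantifiers from atoms saying that a relation of $\Gamma$ holds at all arguments. Three dichotomies are proved, each for every $\Gamma$ with at least two elements. If every function may use fresh arguments, then either the $\Sigma_k$ fragments are $\Sigma^P_k$-complete and the full problem is PSPACE-complete, or the fragments climb the exponential hierarchy and the full problem is AEXP(poly)-complete. The criterion is decidable. If all functions share an arity given in the input, then the fragments of bounded alternation again either are $\Sigma^P_k$-complete or climb the exponential hierarchy. If, in that setting, formulas may also say that two conjunctions have equally many solutions, then the problem is PSPACE-complete when $\Gamma$ meets the tractability criterion for counting constraint satisfaction, and AEXP(poly)-complete otherwise.

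## 1 Introduction

Quantified Boolean second-order formulas (QBSF) extend QBF by quantifiers over Boolean functions. Their fragments are complete for the levels of the exponential hierarchy [13, 15], and the whole logic is complete for AEXP(poly) [15]. Lück asked how restrictions on the matrix affect these results, in particular when every function is a Skolem function, i.e., always has the same arguments. Horn and Krom matrices were later studied by Hannula, Kontinen, Lück and Virtema [11].

Behind these questions lies a more general one: what must a formula be able to say about functions before quantifying them becomes harder than quantifying bits? We study it in the manner of constraint satisfaction. A finite structure $\Gamma$ is fixed, and formulas access functions only through statements $\forall\vec x\,R(f_1(\vec x),\dots,f_r(\vec x))$, where $R$ is a relation of $\Gamma$.

The resulting problems are first-order theories of powers of $\Gamma$. Their decidability follows from the work of Feferman and Vaught [8], and Ferrante and Rackoff [9] gave general upper bounds for products. Kozen [12] showed that the theory of Boolean algebras is complete for exponential time with linearly many alternations. Palyutin [16] characterized the reduced powers that are stable in the sense of model theory (see also [5]). To our knowledge, no complexity classification covering all finite structures was known. With conjunction as the only connective one obtains the quantified constraint satisfaction problem, which has instances complete for at least seven classes [19].

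**Contribution.** We prove three dichotomies, each for all finite $\Gamma$ with at least two elements.

- *Growing arity* (Theorem 13). Each function may use new arguments, as the Skolem functions of a QBF prefix do. Either the problem has the complexity of QBF, level by level, or it is AEXP(poly)-complete and its fragments climb the exponential hierarchy. The criterion is decidable.
- *Fixed arity* (Theorem 17). The same alternative holds for the fragments of bounded alternation, with a criterion that we do not show to be decidable. On the easy side, a sentence with $k$ blocks and $q$ quantifiers cannot distinguish truth tables of length $q^{O(k)}$ from infinite ones.
- *Fixed arity with counting* (Theorem 22). If numbers of solutions of conjunctions can be tested for equality, then the problem is PSPACE-complete or AEXP(poly)-complete. The boundary is that of Bulatov's dichotomy for counting constraint satisfaction [2].

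Thus every finite nonabelian group, ring with nonzero multiplication, and nontrivial lattice yields natural AEXP(poly)-complete problems (Corollary 24).

One case is not fully classified: fixed arity without counting and with unbounded alternation. There we give a three-element structure whose $\Sigma_k$ fragments are $\Sigma^P_k$-complete although the full problem is AEXP(poly)-complete (Theorem 18). Tools taken from earlier work are credited where they are used.

## 2 Preliminaries

Hardness refers to polynomial-time many-one reductions. The class $\Sigma^E_k$ is defined by alternating machines with runtime $2^{n^{O(1)}}$ and $k$ phases, the first one existential. For AEXP(poly), polynomially many phases are allowed.

**Theorem 1 ([15]).** *Consider sentences $Q_1F_1\dots Q_\ell F_\ell\;Qx_1\dots Qx_n\,H$, where the $F_i$ range over $n$-ary Boolean functions and $H$ is a CNF whose function atoms have propositions or constants as arguments. Their truth problem is AEXP(poly)-complete. It is $\Sigma^E_k$-complete if $\ell=k$ and the $Q_i$ alternate, starting with $\exists$.*

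The common arity $n$ is obtained by padding.

Throughout, $\Gamma$ has a finite domain $A$ with $|A|\ge2$ and finitely many relations, among them equality. Operations are represented by their graphs. A *pp-formula* is an existentially quantified conjunction of atoms. A *polymorphism* is an operation on $A$ that preserves all relations when applied coordinatewise. A nonempty relation $R$ is pp-definable iff it is preserved by all polymorphisms of arity $|R|$ [10]. Hence pp-definability is decidable.

The *rows* of $R\subseteq A^n\times A^l$ are the sets $R(a)=\{c\mid(a,c)\in R\}$. A relation is *rectangular* if, for every division of its coordinates into two groups, any two rows are equal or disjoint. An operation $p$ is *Maltsev* if $p(x,y,y)=p(y,y,x)=x$. The next lemma is standard.

**Lemma 2.** *Let $\mathcal R$ be a set of relations on $A$ that contains equality and is closed under pp-definitions. Some Maltsev operation preserves $\mathcal R$ iff all relations in $\mathcal R$ are rectangular.*

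*Proof.* A Maltsev operation maps $(b,d),(a,d),(a,c)$ to $(b,c)$, so intersecting rows are equal.

Conversely, the ternary operations $g$ that preserve $\mathcal R$ form a relation of arity $|A|^3$ in $\mathcal R$. So the set of pairs of binary operations $(g(x,y,y),\,g(x,x,y))$ is in $\mathcal R$ too. The three projections give the pairs $(x,x)$, $(y,x)$ and $(y,y)$. Rectangularity gives $(x,y)$, which comes from a Maltsev operation. ∎

The following adapts the compact representations of Bulatov and Dalmau [3]. Put $h(n)=n|A|^2+1$.

**Lemma 3.** *Let $p$ be Maltsev. From a list $s_0,\dots,s_l\in A^n$ one can compute in polynomial time a sublist $B$ with at most $h(n)$ entries such that every $s_j$ is generated under $p$ by the entries of $B$ among $s_0,\dots,s_j$. In particular, a chain of nonempty $p$-closed subsets of $A^n$ has at most $h(n)$ members.*

*Proof.* Start with $B=\{s_0\}$ and an empty table. The table entry $(i,\alpha,\beta)$ will hold two tuples $u,v$ generated by $B$ that agree before position $i$ and have $u_i=\alpha$, $v_i=\beta$.

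To process the next element $s$, set $t=s_0$ and run through $i=1,\dots,n$, keeping $t$ equal to $s$ before position $i$. Suppose $t_i\ne s_i$. If the entry $(i,t_i,s_i)$ holds $u,v$, replace $t$ by $p(t,u,v)$, which agrees with $s$ up to position $i$. Otherwise store $t,s$ in that entry, add $s$ to $B$, and go to the next element. If the loop finishes, then $s=t$ is generated by $B$. Every addition to $B$ fills a new entry, which gives the bound.

For a chain $R_0\subsetneq R_1\subsetneq\cdots$, choose $s_0\in R_0$ and $s_j\in R_j\setminus R_{j-1}$. All of these belong to $B$. ∎

## 3 Second-order QBF over a finite structure

The *direct power* $\Gamma^I$ consists of all functions $I\to A$. The *range* of a tuple $\vec f=(f_1,\dots,f_n)$ is $\{\vec f(x)\mid x\in I\}\subseteq A^n$. An atom $R(\vec f)$ holds iff the range of $\vec f$ lies in $R$.

Write $\Gamma_m$ for the power with $I=\{0,1\}^m$. Write $\Gamma_\infty$ for the structure of those functions $\{0,1\}^{\mathbb N}\to A$ that depend on finitely many arguments. This is the Boolean power of $\Gamma$ by the countable atomless Boolean algebra.

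**Definition 4.** $\mathsf{GROW}(\Gamma)$ is the set of first-order sentences true in $\Gamma_\infty$. $\mathsf{FIX}(\Gamma)$ is the set of pairs $(1^m,\varphi)$ with $\Gamma_m\models\varphi$. The $\Sigma_k$ *fragment* of either problem is its restriction to prenex sentences with $k$ alternating, possibly empty quantifier blocks, the first one existential.

A set $T\subseteq A^{n+1}$ *extends* $S\subseteq A^n$ if its projection to the first $n$ coordinates is $S$.

**Lemma 5.** *In $\Gamma_\infty$, the ranges of the tuples $(\vec f,g)$ are exactly the extensions of the range of $\vec f$. Hence the truth of $\varphi(\vec f)$ depends only on the range of $\vec f$.*

*Proof.* Every such range is an extension. Conversely, given an extension $T$, take $b=\lceil\log_2|A|\rceil$ arguments on which $\vec f$ does not depend. Let $g$ use them to run through the row of $T$ at the current value of $\vec f$. The second claim follows by induction on $\varphi$. ∎

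By this proof, the $i$-th quantified function of a prenex sentence may be restricted to the arguments $x_1,\dots,x_{ib}$. An $A$-valued function can be coded by $b$ Boolean ones. So both problems are fragments of QBSF in which every function symbol always has the same arguments.

**Theorem 6.** *Both problems are PSPACE-hard and in AEXP(poly). Their $\Sigma_k$ fragments are $\Sigma^P_k$-hard and in $\Sigma^E_k$.*

*Proof.* For hardness, replace each variable of a QBF by two function variables $f,g$, and each of its occurrences by $f=g$. For membership, an alternating machine guesses for each quantifier a truth table (for $\mathsf{FIX}$) or an extension of the current range (for $\mathsf{GROW}$). ∎

**Definition 7.** Such a problem has *polynomial type* if its $\Sigma_k$ fragment is $\Sigma^P_k$-complete for every $k\ge1$. It has *exponential type* if it is AEXP(poly)-complete and there is a constant $c$ such that its $\Sigma_{k+c}$ fragment is $\Sigma^E_k$-hard for every $k\geq 1$.

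No problem has both types. Otherwise the polynomial hierarchy would contain the exponential one. It would then contain an EXP-complete problem and collapse to some $\Sigma^P_j$, and $\Sigma^E_j=\Sigma^P_j$ contradicts the time hierarchy theorem.

A formula $\hat R$ defines $R\subseteq A^n$ *pointwise* in a structure of functions if it holds of exactly those tuples whose range lies in $R$. For $V'\subseteq V\subseteq A^n\times A^l$ put
$$\mathrm{Eq}(V,V')=\{a\mid\emptyset\ne V(a)=V'(a)\}.$$
The following operations are those behind Palyutin's h-formulas [16].

**Lemma 8.** *In every direct power and in $\Gamma_\infty$, conjunction and existential quantification turn pointwise definitions into pointwise definitions of the intersection and the projection. The formula $\exists\vec g\,\hat V\wedge\forall\vec g\,(\hat V\to\hat V')$ defines $\mathrm{Eq}(V,V')$ pointwise.*

*Proof.* Conjunction is clear, and existential witnesses can be chosen as functions of the value of $\vec f$. The last formula clearly holds if the range of $\vec f$ lies in $\mathrm{Eq}(V,V')$.

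Conversely, its first conjunct says that $V(a)\ne\emptyset$ for all $a$ in the range. Suppose $c\in V(a)\setminus V'(a)$ for one such $a$. Let $\vec g$ equal $c$ where $\vec f=a$, and any element of the respective row of $V$ elsewhere. This refutes the second conjunct. ∎

Let $m\le\infty$. A formula $\lambda(\vec u,\vec v)$ with parameter variables $\vec e$ *defines inclusion* in $\Gamma_m$ if the following holds for some values of $\vec e$. There is a map $\chi$ from $\{\vec u\mid\lambda(\vec u,\vec u)\}$ onto the Boolean functions of arity $m$ such that, on this domain, $\lambda(\vec u,\vec v)$ holds iff $\chi_{\vec u}\le\chi_{\vec v}$. For $m=\infty$ we mean the Boolean functions depending on finitely many arguments.

The next lemma is a form of Kozen's lower bound [12].

**Lemma 9.** *From $\lambda$ and a sentence $\Phi$ as in Theorem 1 one can compute in polynomial time a prenex sentence $\Phi^\lambda$ with the following property. If $m\ge n$ and $\lambda$ defines inclusion in $\Gamma_m$, then $\Gamma_m\models\Phi^\lambda$ iff $\Phi$ is true. The sentence is $\Sigma_{\ell+c}$, where $c$ depends only on $\lambda$.*

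*Proof.* First consider any Boolean algebra with elements $v_1,\dots,v_n$. Call $z\ne0$ a *point* if $z\le v_i$ or $z\le\neg v_i$ for every $i$. Its *address* is the bit vector recording for which $i$ we have $z\le v_i$.

Let $\mathrm{Full}$ say that a point exists, and that for every point $z$ there are points $z_1,\dots,z_n$ such that the address of $z_i$ is that of $z$ with bit $i$ flipped. Then $\mathrm{Full}$ holds iff all $2^n$ addresses occur, i.e., iff the $v_i$ are independent.

In that case, let an element $w$ code the function that is $1$ at $a$ iff some point with address $a$ lies below $w$. Every $n$-ary function is coded by a join of minterms of the $v_i$.

Translate $Q\vec x\,H$ into a formula $H'$ as follows. Replace $Q\vec x$ by a quantifier $Qz$ over points, and $x_j$ by $z\le v_j$. Replace $F_i(\tau_1,\dots,\tau_n)$ by the statement that some point $z'\le w_i$ satisfies $\bigwedge_j(z'\le v_j\leftrightarrow\tau_j)$, with the $\tau_j$ translated likewise. Then
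$$\Phi'=\exists\vec v\;Q_1w_1\dots Q_\ell w_\ell\,(\mathrm{Full}\wedge H')$$
holds in a Boolean algebra iff the algebra has $n$ independent elements and $\Phi$ is true. It can be written with $\le$ alone, and the part in parentheses has boundedly many alternations.

Now let $\Phi^\lambda$ say: for some $\vec e$, the formula $\lambda$ is a preorder on $\{\vec u\mid\lambda(\vec u,\vec u)\}$ whose quotient is a Boolean algebra satisfying $\Phi'$. This is first-order, since Boolean algebras are finitely axiomatized. It implies $\Phi$, whichever parameters witness it. If $\Phi$ is true, the intended parameters witness it. Prenexing adds a number of blocks that depends only on $\lambda$. ∎

**Lemma 10.** *Let $R$ be a non-rectangular relation and $\hat R$ a formula. There is a formula $\lambda$ that defines inclusion in every $\Gamma_m$, $m\le\infty$, in which $\hat R$ defines $R$ pointwise.*

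*Proof.* Divide the coordinates so that two distinct rows intersect. A row *cuts* a set $D$ if it meets $D$ without containing it. Among the intersections of one or more rows that are cut by some row, choose a minimal one, $D=R(a_1)\cap\dots\cap R(a_s)$. Let $R(b)$ cut $D$, put $C=D\cap R(b)$, and fix $c\in C$ and $d\in D\setminus C$.

We claim that $c\in R(a)$ implies $R(a)\cap D\in\{C,D\}$. By minimality $R(a)$ does not cut $C$, so $C\subseteq R(a)\cap D$. If $R(a)\cap D\ne D$, then by minimality $R(b)$ does not cut this set, which therefore equals $C$. Both cases occur, namely for $a=b$ and $a=a_1$.

Using the constant functions $a_i$ and $c$ as parameter values, let
$$\lambda(\vec u,\vec v)=\hat R(\vec u,c)\wedge\hat R(\vec v,c)\wedge\forall\vec z\,\Big(\bigwedge_i\hat R(a_i,\vec z)\wedge\hat R(\vec u,\vec z)\to\hat R(\vec v,\vec z)\Big).$$
Put $\chi_{\vec u}(x)=1$ iff $D\subseteq R(\vec u(x))$. This map is onto. By the claim, $\chi_{\vec u}\le\chi_{\vec v}$ implies $\lambda(\vec u,\vec v)$. For the converse, take $\vec z$ equal to $d$ where $\chi_{\vec u}=1$ and to $c$ elsewhere. ∎

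## 4 Fragments with growing arity

Lemmas 2 and 8–10 show that structures without a Maltsev polymorphism are hard. The converse fails, because negation makes further relations definable. It turns out that only unary ones have to be added.

**Definition 11.** Whenever $\theta'\subseteq\theta$ are pp-definable symmetric and transitive relations on $A$, and $\mathrm{Eq}(\theta,\theta')$ is nonempty, add this set to $\Gamma$ as a unary relation. Repeat until nothing changes, and call the result $\Gamma^+$. Call $\Gamma$ *tame* if $\Gamma^+$ has a Maltsev polymorphism.

Fewer than $2^{|A|}$ relations are added, so tameness is decidable.

**Example.** Let the domain of $\Delta(r)$ be $\mathbb Z_r$ with the element $r-1$ doubled, and let $\pi$ be the projection onto $\mathbb Z_r$. Besides equality, $\Delta(r)$ has the relation $R=\{(a,b,c)\mid\pi a+\pi b=\pi c\}$. Any Maltsev operation $p$ with $\pi p(a,b,c)=\pi a-\pi b+\pi c$ is a polymorphism.

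Nevertheless $\Delta(3)$ is not tame. The kernel $\theta$ of $\pi$ is pp-definable, and $U=\mathrm{Eq}(\theta,=)$ is $\{0,1\}$. The formula $U(x)\wedge U(y)\wedge\exists z\,(U(z)\wedge R(x,y,z))$ defines the non-rectangular relation $\{00,01,10\}$.

Let $\langle S\rangle$ be the least relation containing $S$ that is pp-definable in $\Gamma^+$. The next lemma refines Palyutin's quantifier elimination [16] for tame structures.

**Lemma 12.** *Let $\Gamma$ be tame. Two tuples in $\Gamma_\infty$ whose ranges $S,S'$ satisfy $\langle S\rangle=\langle S'\rangle$ satisfy the same formulas.*

*Proof.* They satisfy the same atoms. By Lemma 5 and symmetry, it suffices to find for every extension $T$ of $S$ an extension $T'$ of $S'$ with $\langle T'\rangle=\langle T\rangle$.

Let $F=\langle S\rangle$ and $V=\langle T\rangle$. The projection of $V$ is $F$: it is pp-definable and contains $S$, and $V\subseteq F\times A$. Hence $T'=V\cap(S'\times A)$ extends $S'$. The relation $V'=\langle T'\rangle$ lies in $V$ and likewise projects onto $F$.

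Define $\theta(y,z)$ by $\exists\vec x\,(V(\vec x,y)\wedge V(\vec x,z))$, and define $\theta'$ in the same way from $V'$. By rectangularity these relations are symmetric and transitive, and their classes are the nonempty rows of $V$ and $V'$. So for $y\in V'(a)$ we have $y\in\mathrm{Eq}(\theta,\theta')$ iff $V(a)=V'(a)$.

The last equation holds for all $a\in S'$. Thus $\mathrm{Eq}(\theta,\theta')$ is nonempty and is a relation of $\Gamma^+$. The pp-formula $\exists y\,(V'(\vec x,y)\wedge y\in\mathrm{Eq}(\theta,\theta'))$ holds on $S'$, hence on $F$. Therefore $V=V'$. ∎

**Theorem 13.** *If $\Gamma$ is tame, then $\mathsf{GROW}(\Gamma)$ has polynomial type and is PSPACE-complete. Otherwise it has exponential type.*

*Proof.* Let $p$ be a Maltsev polymorphism of $\Gamma^+$. An alternating machine evaluates a prenex sentence while storing a range. At each quantifier it guesses an extension $T$, existentially or universally. It then replaces $T$ by the subset $B$ from Lemma 3. Since $p$ preserves $\langle B\rangle$, we have $\langle B\rangle=\langle T\rangle$, so the replacement is correct by Lemma 12.

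All stored sets have polynomial size. The machine runs in polynomial time and alternates only where the prefix does. Theorem 6 gives the matching lower bounds.

If $\Gamma$ is not tame, then by Lemma 2 some non-rectangular relation is pp-definable in $\Gamma^+$. By Lemma 8 it has a pointwise definition in the language of $\Gamma$. Apply Lemmas 10 and 9 and Theorems 1 and 6. ∎

## 5 Fragments with fixed arity

In a direct power a function cannot use fresh arguments, so it matters how often each value occurs. Lemma 5 fails, and we need a different method. We show that, with bounded alternation, either formulas can count only to a polynomial bound or they define inclusion.

**Definition 14.** A relation is *flat* if a single formula defines it pointwise in $\Gamma^I$ for every nonempty finite or countable $I$. Call $\Gamma$ *strongly tame* if all flat relations are rectangular.

By Lemma 8, flat relations are closed under pp-definitions and under $\mathrm{Eq}$. Write $[S]$ for the least flat relation containing $S$. As in the proof of Lemma 12, this closure commutes with projection.

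The *histogram* $\mu\colon A^n\to\mathbb N\cup\{\infty\}$ of a tuple $\vec f$ in $\Gamma^I$ records how often each value is taken. It determines $(\Gamma^I,\vec f)$ up to isomorphism. We view it as a multiset whose members are called *entries*, and write $[\mu]$ for the closure of its support. The histogram $\infty S$ contains infinitely many copies of each element of $S$ and nothing else. A histogram *extends* $\mu$ if it projects to $\mu$.

Fix a block length $q$. Write $\mu\equiv_0\mu'$ if the same atoms hold in both. Write $\mu\equiv_{k+1}\mu'$ if every extension of either one by $q$ coordinates is $\equiv_k$-equivalent to an extension of the other. This is the usual Ehrenfeucht–Fraïssé equivalence for $k$ blocks of length $q$. For each arity it has finitely many classes, each defined by a formula. Equivalent histograms satisfy the same prenex formulas with $k$ such blocks.

Moreover, $\equiv_k$ *is compatible with finite and countable sums*, as in [8]. Indeed, an atom holds in a sum iff it holds in every summand. An extension of a sum splits into extensions of the summands, and these can be answered separately.

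**Lemma 15 (Absorption).** *For every histogram $\nu$ and every $k$ there is a flat relation $Z$, depending only on the $\equiv_k$-class of $\nu$, such that $\nu+\infty S\equiv_k\nu$ iff $S\subseteq Z$. In particular, $\infty S\equiv_k\infty[S]$ for all $S$ and $k$.*

*Proof.* Let $Z=\{b\mid\nu+\infty\{b\}\equiv_k\nu\}$. If $S\subseteq Z$, add its elements one at a time. Conversely, if $\nu+\infty S\equiv_k\nu$ and $b\in S$, then
$$\nu+\infty\{b\}\equiv_k\nu+\infty S+\infty\{b\}=\nu+\infty S\equiv_k\nu.$$

So the support of $\sigma$ lies in $Z$ iff $\nu+\sigma+\sigma+\cdots\equiv_k\nu$. This condition depends only on the $\equiv_k$-class of $\sigma$. It is therefore expressed by a formula, and $Z$ is flat.

For $\nu=\infty S$ we have $S\subseteq Z$, hence $[S]\subseteq Z$. ∎

Call $\mu$ *$t$-robust* if it has more than $t$ entries and deleting at most $t$ of them never changes $[\mu]$.

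**Lemma 16.** *Let $\Gamma$ be strongly tame, let $d\ge1$ and $h=h(d)$, and put $t_0=0$ and $t_{k+1}=h(2t_k+1)$. Every $t_k$-robust histogram $\mu$ of arity at most $d-kq$ satisfies $\mu\equiv_k\infty[\mu]$.*

*Proof.* By Lemmas 2 and 3, chains of nonempty flat relations of arity at most $d$ have at most $h$ members. We use induction on $k$. The case $k=0$ holds because atoms define flat relations.

Let $\mu$ be $t_{k+1}$-robust of arity $n\le d-(k+1)q$, and put $C=[\mu]$ and $t=t_k$. Consider any histogram $\nu$ of arity $n+q$ with more than $ht$ entries. As long as possible, delete at most $t$ entries so that the closure shrinks. This happens at most $h$ times. So $\nu=\varepsilon+\nu_0$, where $\varepsilon$ has at most $ht$ entries and $\nu_0$ is $t$-robust. By induction,
$$\nu\equiv_k\varepsilon+\infty[\nu_0].\tag{1}$$

*From $\mu$ to $\infty C$.* Let $\nu$ extend $\mu$. Since $\mu$ is $ht$-robust, $[\nu_0]$ projects onto $C$. So the right side of (1) extends $\infty C$, as required.

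*From $\infty C$ to $\mu$.* Let $\nu$ extend $\infty C$. Take $Z$ from Lemma 15 and put $W=Z\cap(C\times A^q)$, a flat relation. Let $\mathcal N$ be the set of extensions of $\infty C$ that are $\equiv_k$-equivalent to $\nu$.

Applied to any member of $\mathcal N$, equation (1) shows that the corresponding $[\nu_0]$ lies in $W$. Hence $W$ projects onto $C$, and every member of $\mathcal N$ has at most $ht$ entries outside $W$. Choose a member with the *largest* number of such entries, say $b_1,\dots,b_s$. Adding $\infty W$ to it gives
$$\nu\equiv_k b_1+\dots+b_s+\infty W.\tag{2}$$

*Claim.* If $[S]=C$ and $j\le s$, then $b_j+\infty W\equiv_k b_j'+\infty W$ for some $b_j'\in S\times A^q$.

The histogram $b_j+\infty W$ extends $\infty C$, and $\infty C\equiv_{k+1}\infty S$ by Lemma 15. So it is $\equiv_k$-equivalent to an extension $\sigma$ of $\infty S$, and hence to $\sigma+\infty W$. Replacing $b_j$ by $\sigma$ in (2) yields a member of $\mathcal N$. By maximality, $\sigma$ has at most one entry outside $W$. Let $b'_j$ be that entry, or any entry of $\sigma$ if there is none. Then $\sigma+\infty W=b_j'+\infty W$, which proves the claim.

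We now extend the entries of $\mu$ in three stages. The first two stages use at most $ht+h(t+1)=t_{k+1}$ entries. Throughout them, the unused entries therefore have closure $C$.

1. For $j=1,\dots,s$, apply the claim to the set $S$ of unused entries, and extend the appropriate unused entry to $b_j'$.

2. Extend at most $h$ further entries to elements of $W$ that together have closure $W$, as follows. Let $V$ be the closure of the elements chosen so far, initially empty. If $V\ne W$, then $\mathrm{Eq}(W,V)$ is a flat proper subset of $C$. Some unused entry lies outside it and can be extended to an element of $W\setminus V$. Since $V$ grows, this ends after at most $h$ steps. Perform the whole procedure $t+1$ times, on disjoint sets of entries.

3. Extend all remaining entries to arbitrary elements of $W$.

The entries from stages 2 and 3 form a histogram with closure $W$. It is $t$-robust, because deleting $t$ entries leaves one of the $t+1$ generating sets intact. By induction it is $\equiv_k$-equivalent to $\infty W$. So our extension of $\mu$ is equivalent to $b'_1+\dots+b'_s+\infty W$. By the claim and (2), it is equivalent to $\nu$. ∎

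**Theorem 17.** *If $\Gamma$ is strongly tame, then a prenex sentence with $k$ blocks and $q$ quantifiers has the same truth value in all finite or countable powers $\Gamma^I$ with $|I|\ge(2h(kq))^k$, and $\mathsf{FIX}(\Gamma)$ has polynomial type. Otherwise $\mathsf{FIX}(\Gamma)$ has exponential type.*

*Proof.* Apply Lemma 16 with $d=kq$ to the histogram of the empty tuple. It is $t_k$-robust as soon as $|I|>t_k$, and $t_k<(2h)^k$ by induction. This gives the first claim.

So a $\Sigma_k$ sentence can be evaluated in the power with $|I|=\min\{2^m,(2h)^k\}$. For fixed $k$ its elements have polynomial length, which puts the fragment in $\Sigma^P_k$. Hardness is Theorem 6.

If some flat relation is not rectangular, apply Lemmas 10 and 9 with $m=n$, and Theorems 1 and 6. ∎

Unlike in Theorem 13, polynomial type is compatible here with an AEXP(poly)-complete full problem. The theory of real addition behaves in the same way [1, 18].

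**Theorem 18.** *$\mathsf{FIX}(\Delta(2))$ has polynomial type and is AEXP(poly)-complete.*

*Proof.* Let $\Gamma=\Delta(2)$ and let $p$ be as in the example. Write $|f|$ for the size of the support of $\pi f$. Exactly $2^{|f|}$ functions $g$ satisfy $\pi g=\pi f$.

We show that $p$ preserves every flat relation $F$. Let $a,b,c\in F$, and take tuples $\vec f,\vec f'$ in $\Gamma^{\mathbb N}$ with histograms $\infty\{a,b,c\}$ and $\infty\{a,b,c,p(a,b,c)\}$. The tuples $\pi\vec f$ and $\pi\vec f'$ satisfy the same homogeneous linear equations, and all their nonzero linear combinations have infinite support. So some linear automorphism of $\mathbb Z_2^{\mathbb N}$ fixes the vectors of finite support and maps $\pi\vec f$ to $\pi\vec f'$.

This automorphism preserves the sizes of the fibres of $\pi$. Also $f_i=f_j$ iff $f'_i=f'_j$. It therefore lifts to an automorphism of $\Gamma^{\mathbb N}$ mapping $\vec f$ to $\vec f'$. Thus $p(a,b,c)\in F$, and $\Gamma$ is strongly tame.

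For hardness, let $L_0(f)$ say that the fibre of $f$ has at most two elements, and let
$$L_{i+1}(f)=\exists g\,\exists g'\,\big(R(g,g',f)\wedge\forall e\,((e=g\vee e=g')\to L_i(e))\big).$$
Then $L_i(f)$ expresses $|f|\le2^i$.

Code the binary digits $\tau_0,\dots,\tau_m$ of a number $\tau$ by equations between pairs of variables. We have $|f|\le\tau$ iff $\pi f=\sum_i\pi g_i$ for some $g_i$ with $|g_i|\le\tau_i2^i$. By quantifying over $\tau$, we can express $|f|<|g|$ in $\Gamma_m$ with size polynomial in $m$.

Write $f+e$ for any $g$ with $R(f,e,g)$. If $|e|=1$, then the support of $\pi e$ lies in that of $\pi f$ iff $|f+e|<|f|$. Quantifying over such $e$ gives a formula $\lambda_m$, computable in polynomial time, that defines inclusion in $\Gamma_m$ with $\chi_f=\pi f$. Apply Lemma 9 with $m=n$. ∎

## 6 Fixed arity with counting

The last proof drew its power from unequal numbers of solutions. If such numbers can be compared directly, the case of unbounded alternation has an exact answer.

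**Definition 19.** Let $\#\vec g\,\alpha$ denote the number of tuples $\vec g$ in $\Gamma_m$ that satisfy $\alpha$. A *counting atom* has the form $\#\vec g\,\alpha=\#\vec g'\beta$, where $\alpha$ and $\beta$ are conjunctions of ordinary atoms and may have further free variables. $\mathsf{FIX}^\#(\Gamma)$ is the extension of $\mathsf{FIX}(\Gamma)$ by counting atoms.

Following Cai, Chen and Lu [4], call $\Gamma$ *balanced* if, for every conjunction $\alpha(\vec x,\vec y,\vec z)$, any two rows of the matrix
$$M(a,b)=|\{c\mid\Gamma\models\alpha(a,b,c)\}|$$
are proportional or have disjoint supports. Counting the solutions of a given conjunction in $\Gamma$ takes polynomial time if $\Gamma$ is balanced and is #P-hard otherwise, and the condition is decidable [2, 4, 6]. Our proofs do not use these results.

In a balanced structure all pp-definable relations are rectangular, so there is a Maltsev polymorphism $p$. We use Lovász's theorem [14] that two finite structures are isomorphic if every finite structure has equally many homomorphisms into both. Dyer and Richerby [6] used this method to relate balance to automorphisms of a fixed power.

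**Lemma 20.** *Let $\Gamma$ be balanced, and let $\vec f,\vec f'$ be $n$-tuples in $\Gamma_m$ whose ranges generate the same set under $p$. If $f_i$ and $f'_i$ take every value equally often for all $i$, then an automorphism of $\Gamma_m$ maps $\vec f$ to $\vec f'$.*

*Proof.* Mark the components of each tuple by unary singleton relations. By Lovász's theorem it suffices to show that $\#\vec g\,\alpha(\vec f,\vec g)=\#\vec g\,\alpha(\vec f',\vec g)$ for every conjunction $\alpha$.

Let $w_i(a_1,\dots,a_i)$ be the number of solutions of $\alpha$ in $\Gamma$ whose first $i$ values are as given. Then
$$\#\vec g\,\alpha(\vec f,\vec g)=\prod_{x\in\{0,1\}^m}w_n(\vec f(x)).\tag{3}$$
The support of $w_n$ is $p$-closed, so it contains both ranges or neither. In the second case both counts are $0$.

In the first case we use the factorization from [4]. By balance, the quotient $w_i(a_1,\dots,a_i)/w_{i-1}(a_1,\dots,a_{i-1})$, when positive, depends only on $a_i$. Call it $s_i(a_i)$. Then (3) equals $w_0^{2^m}\prod_i\prod_xs_i(f_i(x))$, which is the same for $\vec f'$. ∎

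**Lemma 21.** *Let $\Gamma$ be balanced. Given the histogram $\mu$ of an $n$-tuple in $\Gamma_m$, with multiplicities in binary, one can compute in polynomial space the histogram of a tuple in the same orbit whose support has size polynomial in $n$.*

*Proof.* Assume $n\ge1$. Compute a generating subset $B$ of the support by Lemma 3, and set aside one copy of each of its elements. To the rest apply the exchange argument of Eisenbrand and Shmonin [7], as follows.

Let $s$ be least with $2^s>(s+1)^{n|A|}$. Among any $s$ tuples of the remaining support, two different subsets have the same value counts in every coordinate. Removing their intersection leaves disjoint nonempty sets $X,Y$ with this property. Subtract the least multiplicity occurring in $X$ from all of $X$, and add it to all of $Y$. The value counts stay the same and the support shrinks.

Repeat until fewer than $s$ tuples remain, and put $B$ back. The new support lies between $B$ and the old one, so Lemma 20 applies. ∎

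**Theorem 22.** *$\mathsf{FIX}^\#(\Gamma)$ is PSPACE-complete if $\Gamma$ is balanced, and AEXP(poly)-complete otherwise. The PSPACE bound holds even if counting atoms may contain arbitrary formulas, including other counting atoms.*

*Proof.* By (3), counting atoms over conjunctions can be evaluated from truth tables in exponential time. So the problem is PSPACE-hard and in AEXP(poly), as in Theorem 6.

*Balanced structures.* Evaluate formulas recursively on histograms. For a quantifier, cycle through all extensions $\nu$ of the current histogram $\mu$ by one coordinate, shrinking each by Lemma 21 before the recursive call.

Evaluate a term $\#\vec g\,\psi$ modulo a prime $r>2^m$ in the same way, one variable at a time. Here each $\nu$ is weighted by $\prod_a\big(\mu(a)!/\prod_c\nu(a,c)!\big)$, the number of functions that produce it. Shrinking is correct because automorphisms preserve counts.

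The counts have exponentially many bits. So two different counts differ modulo some such prime of polynomial length, and we try all of these. The recursion has polynomial depth and needs polynomial space per level.

*Unbalanced structures.* Let $\alpha$ and $M$ violate balance, and put $G=MM^{\mathsf T}$. Write $a\sim b$ if the rows $a$ and $b$ of $M$ are nonzero and proportional. Where $G(a,b)>0$, put
$$\rho(a,b)=\frac{G(a,a)\,G(b,b)}{G(a,b)^2}.$$
This depends only on the $\sim$-classes of $a$ and $b$. By Cauchy–Schwarz, $\rho(a,b)\ge1$, with equality iff $a\sim b$.

Choose $a_0,a_1$ such that $\delta=\rho(a_0,a_1)$ is the least value above $1$. Whenever the product $\rho(a_0,a)\rho(a,a_1)$ is defined, it equals $\delta$ if $a\sim a_0$ or $a\sim a_1$, and is at least $\delta^2$ otherwise.

For tuples of functions, define $G(\vec u,\vec v)$ and $\rho(\vec u,\vec v)$ as products over all arguments. Then $G(\vec u,\vec v)$ counts the solutions $(\vec y,\vec z,\vec z')$ of $\alpha(\vec u,\vec y,\vec z)\wedge\alpha(\vec v,\vec y,\vec z')$ in $\Gamma_m$. Its positivity is first-order. Products of such counts are obtained by conjoining copies with disjoint counted variables. After clearing denominators, an equation between products of values of $\rho$ is therefore a counting atom.

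Take the constant functions $a_0,a_1$ as parameter values. Let $\mathrm{Dom}(\vec u)$ say that $\rho(a_0,\vec u)\rho(\vec u,a_1)$ is defined and equals $\rho(a_0,a_1)$. This holds iff every value of $\vec u$ is equivalent to $a_0$ or $a_1$. For such $\vec u$, put $\chi_{\vec u}(x)=1$ iff $\vec u(x)\sim a_1$. Then $\log_\delta\rho(\vec u,\vec v)$ is the Hamming distance between $\chi_{\vec u}$ and $\chi_{\vec v}$. Hence
$$\mathrm{Dom}(\vec u)\wedge\mathrm{Dom}(\vec v)\wedge\rho(a_0,\vec u)\,\rho(\vec u,\vec v)=\rho(a_0,\vec v)$$
defines inclusion in every $\Gamma_m$ with $m<\infty$. Lemma 9 applies unchanged, with counting atoms treated as atoms. ∎

**Corollary 23.** *Balanced structures are strongly tame, and strongly tame structures are tame.*

*Proof.* If $\Gamma$ is balanced, then by Lemma 21 the $n$-tuples in $\Gamma_m$ form at most $2^{(n+m)^{O(1)}}$ orbits. If $\Gamma$ is not strongly tame, take $\lambda$ from Lemma 10. Consider tuples consisting of its parameter values and of $\chi$-preimages of the $m$ projections and of one further Boolean function. They have length $O(m)$ and lie in at least $2^{2^m}$ orbits. This proves the first claim.

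The second holds because all relations pp-definable in $\Gamma^+$ are flat. ∎

**Corollary 24.** *In the following cases, being tame, strongly tame and balanced coincide.*

1. *If $|A|=2$, they hold iff all relations are affine.*
2. *If $\Gamma$ is a group with possibly further relations, they hold iff the group is abelian and every nonempty relation is a coset of a subgroup of a power. In particular, they hold for a group iff it is abelian, and for a ring iff its multiplication is zero.*
3. *They fail if $\Gamma$ pp-defines a partial order with two distinct comparable elements, as lattices and semilattices do.*

*When they hold, $\mathsf{GROW}(\Gamma)$, $\mathsf{FIX}(\Gamma)$ and $\mathsf{FIX}^\#(\Gamma)$ are PSPACE-complete. When they fail, all three are AEXP(poly)-complete.*

*Proof.* Suppose all nonempty relations are cosets over an abelian group. Then every conjunction defines a coset or the empty set. So each $M$ has rectangular support and equal nonzero entries, and $\Gamma$ is balanced. By Corollary 23 it remains to see what a Maltsev polymorphism $p$ implies.

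On $\{0,1\}$ it generates $x\oplus y\oplus z$ by Post's classification [17], so all relations are affine.

On a group, $p$ is a homomorphism. From $p(y,y,1)=1$ we get $p(1,y,1)=y^{-1}$, so the group is abelian and $p(x,y,z)=xy^{-1}z$. The nonempty relations it preserves are cosets. In a ring, applying $p$ to $(x,0,0),(0,0,0),(0,y,0)$ in the graph of multiplication gives $xy=0$.

Finally, an order with $a<b$ is not rectangular. The complexity claims follow from Theorems 6, 13, 17 and 22. ∎

## 7 Conclusion

For formulas that constrain functions pointwise over a finite structure, the fragments of bounded alternation allow only two behaviours. Either they match QBF level by level, or the constraints define the Boolean algebra of truth tables and every level of the exponential hierarchy is reached. With growing arity, and with fixed arity and counting, there is a corresponding gap between PSPACE and AEXP(poly).

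Lück observed that the $\omega$-jump of the QBSF fragments is AEXP(poly). By Theorem 18, fragments of the same logic that stay within the polynomial hierarchy can have this same $\omega$-jump.

Some questions remain open. Is $\mathsf{FIX}(\Gamma)$ always PSPACE-complete or AEXP(poly)-complete? Only structures that are strongly tame but not balanced are unresolved. Is strong tameness decidable? For a problem of exponential type, which level of the exponential hierarchy does each $\Sigma_k$ fragment occupy exactly?
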